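\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\proj}[1]{|#1\rangle\!\langle#1|}
\newcommand{\1}{\mathbf{1}}
\newcommand{\ox}{\otimes}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\Ecut}{E_{\mathrm{cut}}}

\begin{document}

\title{An Unbounded Gap Between the Minimum Cut and the\\
Conference Key and GHZ Rates of Pure States}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $m$ players share many copies of a pure state. By local operations and classical communication (LOCC), any two of them, helped by the rest, can distill EPR pairs at a rate at least the smallest entanglement entropy across a cut. This minimum cut is also an upper bound on the rates of conference key and of Greenberger-Horne-Zeilinger (GHZ) states. Half of it is attainable for three players, and for all networks of EPR pairs or GHZ states. We show that no constant fraction of it is attainable in general. The totally antisymmetric state of $m$ systems of dimension $m$ has minimum cut $\log m$, but its conference key and GHZ rates are $O(\sqrt{\log m})$ as $m\to\infty$. This is a strong converse, valid for LOCC protocols that act on all copies jointly and use any finite number of rounds. For even $m$, deleting the signs from the antisymmetric state raises both rates to at least $(\log m-2)/12$ and changes none of the marginal spectra. Hence no function of the entropies of a pure state gives either rate to within a factor independent of the number of players.
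\end{abstract}

\section{Introduction and preliminaries}
\IEEEPARstart{P}{layers} in a quantum network who share an entangled state may wish to turn it into a secret key known to all of them, or into GHZ states. For two players and a pure state, both optimal rates equal the entropy of entanglement \cite{BBPS}. For more players no such formula is known. The natural substitute would be an entropic expression that is correct up to a constant factor, and the purpose of this paper is to show that there is none.

We first fix notation. The players are labelled by $[m]=\{1,\ldots,m\}$, player $j$ holds a finite-dimensional system $A_j$, and $A_J$ is the joint system of a set $J\subseteq[m]$. The dimension of a space $\cH$ is $|\cH|$. Both $\log$ and $\exp$ are to base $2$, also for operators, and $S$ is the von Neumann entropy. We write $K(\psi)$ and $D(\psi)$ for the optimal rates, per copy of a pure state $\psi$, of conference key and of GHZ states $\ket{\Gamma_m}=(\ket{0}^{\ox m}+\ket{1}^{\ox m})/\sqrt2$ under LOCC (Definition~\ref{def:protocol}). The \emph{minimum cut} of $\psi$ is
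\[
  \Ecut(\psi)=\min_{\emptyset\neq J\subsetneq[m]}S(A_J)_\psi .
\]

For classical sources, and an eavesdropper who sees only the public discussion, Csisz\'ar and Narayan \cite{CN} determined the conference key capacity by means of communication for omniscience. Vrana and Christandl \cite{VC} obtained the corresponding rate for GHZ distillation. Salek and Winter extended the method to quantum side information \cite{SW22} and to mixed states \cite{SW23}. They also showed in \cite{SW23} that their omniscience protocols are not optimal, which raises the question of how much more general LOCC protocols can achieve.

For EPR pairs the answer is known. The rate between players $i$ and $j$, assisted by the others, is the smallest entropy of a cut separating $i$ from $j$ \cite{SVW,HOW}. Every pair can therefore reach $\Ecut(\psi)$. Time-sharing over the edges of a spanning tree, as in the baseline protocols of \cite{SW23} (see also \cite{YE,SME}), gives the first of the inequalities
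\begin{equation}
\label{eq:sandwich}
  \frac{\Ecut(\psi)}{m-1}\le D(\psi)\le K(\psi)\le\Ecut(\psi).
\end{equation}
Sun has recently shown that the middle one is an equality \cite[Lemma~3]{Sun}.

There is good reason to hope that $m-1$ in \eqref{eq:sandwich} can be replaced by $2$. This is already the case for three players. It holds for every network of EPR pairs, by the tree packing theorem of Nash-Williams \cite{NW} and Tutte \cite{Tutte}. The exact rates of such networks were recently found by Sun \cite{Sun}, Shekhar and Elkouss \cite{SE}, and Ishihara, Roga and Takeoka \cite{IRT}, following work of Neumann \emph{et al.} \cite{NKBT} on protocols without quantum memory. Sun's formula covers networks of GHZ states as well, and it too is always at least $\Ecut/2$. Classically, $m$ uniform bits of even parity have one bit of mutual information across each cut and key capacity only $1/(m-1)$ \cite{CN}. But the coherent version of this source is itself a GHZ state, in the Hadamard basis. We know of no earlier example of a pure state with $D<\Ecut/2$.

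We study the two states
\begin{equation}
\label{eq:states}
  \ket{\alpha_m}=\frac{1}{\sqrt{m!}}\sum_{\pi\in S_m}\sgn(\pi)\ket{\pi(1)}\cdots\ket{\pi(m)},
  \qquad
  \ket{\beta_m}=\frac{1}{\sqrt{m!}}\sum_{\pi\in S_m}\ket{\pi(1)}\cdots\ket{\pi(m)},
\end{equation}
in which every player holds one copy of $\mathbb{C}^m$. In both, the reduced state of any $b$ players is maximally mixed on a subspace of dimension $\binom mb$. So $\Ecut=\log m$ for both. We prove that
\[
  K(\alpha_m)\le C\sqrt{\log m}\quad\text{for all }m\ge2,
  \qquad
  D(\beta_m)\ge\frac{\log m-2}{12}\quad\text{for even }m,
\]
where $C$ is an absolute constant (Theorems~\ref{thm:main} and~\ref{thm:beta}). Thus, for large $m$, any two players can extract $\log m$ ebits from each copy of $\alpha_m$, while all of them together can extract only a vanishing fraction of this as a common key.

The upper bound is the main result. Like the converses of Tyagi and Watanabe \cite{TW} and of \cite{Sun,SE}, it compares the outcomes of a protocol on the true source with its outcomes on a product state. For Bell-pair networks it suffices to bound the likelihood ratio of every product operator, an argument that also covers separable operations. For $\alpha_m$ that argument cannot give less than $\frac12\log m$ (Subsection~\ref{sec:worst}). We show instead that an LOCC protocol very rarely produces the product operators with a large ratio, and here we use the fact that the players speak one at a time. Round-independent estimates for LOCC measurements have recently been obtained for other purposes in \cite{deFinetti,Unent}; they are not used here.

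\section{Conference key distillation}
\label{sec:key}
The players hold $n$ copies of a pure state $\psi^{A_1\ldots A_m}$. Since the source is pure, the eavesdropper's only information is the public communication.

\begin{definition}
\label{def:protocol}
A protocol has finitely many rounds, whose number may depend on $n$ in any way. In each round one player applies an instrument with finitely many outcomes to all of their systems, including any local memory, and broadcasts the outcome. The player and the instrument may depend on the earlier broadcasts. Let $L$ be the whole transcript. At the end each player $j$ measures a POVM depending on $L$ and obtains $K_j\in\cK$.

This is an $(n,\varepsilon)$-protocol if the distribution of $(K_1,\ldots,K_m,L)$ is within total variation distance $\varepsilon$ of $u\times\tau$, where $u$ is uniform on the tuples $(\kappa,\ldots,\kappa)$, $\kappa\in\cK$, and $\tau$ is some distribution of transcripts. The rate $K(\psi)$ is the supremum of $\liminf_n\frac1n\log|\cK|$ over sequences of $(n,\varepsilon_n)$-protocols with $\varepsilon_n\to0$. The rate $D(\psi)$ is the supremum of the rates at which such protocols, with final local channels in place of the POVMs, produce copies of $\Gamma_m$ with fidelity tending to one.
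\end{definition}

\begin{theorem}
\label{thm:main}
There is an absolute constant $C$ such that, for every $m\ge2$ and every $\varepsilon<1$, every sequence of $(n,\varepsilon)$-protocols for $\alpha_m$ satisfies
\[
  \limsup_{n\to\infty}\frac1n\log|\cK|\le C\sqrt{\log m}.
\]
In particular $D(\alpha_m)\le K(\alpha_m)\le C\sqrt{\log m}$, whereas $\Ecut(\alpha_m)=\log m$.
\end{theorem}

Here is the idea. The key length is bounded by a typical log-likelihood ratio (Lemma~\ref{lem:TW}), and for $\alpha_m$ this ratio is essentially the squared norm of a wedge product of the vectors measured by the players. If a wedge product is large, there is a single state of a few fermions from which many of these vectors can be predicted (Lemma~\ref{lem:inverse}). In an LOCC protocol, the quality of any such prediction is limited by the likelihood ratio itself (Lemma~\ref{lem:Lieb}). Antisymmetry gains a factor of two in this comparison, and iterating over groups of players of decreasing size turns that factor into the square root. We prove the lemmas first and then the theorem.

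\subsection{Measurement trees}
A \emph{measurement tree} is a finite rooted tree whose nodes $v$ carry operators $M_j(v)\ge0$ on $A_j^n$, $j\in[m]$. At the root all of them are $\1$. Each internal node $v$ has a \emph{speaker} $j$, and
\[
  M_j(v)=\sum_{v'\text{ child of }v}M_j(v'),
  \qquad
  M_i(v')=M_i(v)\quad\text{for all children $v'$ and all }i\ne j.
\]
A protocol defines such a tree: $M_j(v)$ is the adjoint of the composition of player $j$'s operations along the path to $v$, applied to $\1$. For the analysis we append $m$ levels for the key measurements. We then append $m$ more, in which each $M_j$ is split by its spectral decomposition, and delete all nodes carrying a zero operator. In the resulting \emph{completed tree}, each leaf $f$ determines the transcript and the keys, and every $M_j(f)$ has rank one.

For a block $B\subseteq[m]$, let $\sigma_B$ be the reduced state of $\psi^{\ox n}$ on $A_B^n$. For a partition $\cP$ of $[m]$, put
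\[
  M_B(v)=\bigotimes_{j\in B}M_j(v),\qquad
  q_B(v)=\Tr\sigma_BM_B(v),\qquad
  P(v)=q_{[m]}(v),\qquad
  Q_\cP(v)=\prod_{B\in\cP}q_B(v).
\]
Then $P(v)$ is the probability of reaching $v$, and $Q_\cP(v)$ is the same probability for the input $\bigotimes_{B\in\cP}\sigma_B$. Since $M_j(v)\le\1$, we have $P(v)\le q_B(v)$. Unless stated otherwise, probabilities and expectations refer to $P$, and nodes with $P(v)=0$ are ignored.

\begin{lemma}[{Cf.~Tyagi and Watanabe \cite{TW}}]
\label{lem:TW}
Consider the completed tree of an $(n,\varepsilon)$-protocol, and a partition $\cP$ with $g\ge2$ blocks. Suppose that $P(f)\le2^\gamma Q_\cP(f)$ on a set of leaves of probability at least $1-\eta$, where $\varepsilon+\eta<1$. Then
\[
  (g-1)\log|\cK|\le\gamma+g\log\frac1{1-\varepsilon-\eta}.
\]
\end{lemma}
\begin{proof}
Let $P'(\kappa,l)$ be the probability that the leaf is in the given set, that $L=l$, and that all keys equal $\kappa$. Choose one player from each block. Under $Q_\cP$ their keys are independent given $L=l$; call their conditional distributions $Q_B(\cdot|l)$. Then $P'(\kappa,l)\le2^\gamma Q_\cP(l)\prod_BQ_B(\kappa|l)$, and so
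\[
  1-\varepsilon-\eta
  \le\sum_{\kappa,l}\min\Bigl\{P'(\kappa,l),\frac{\tau(l)}{|\cK|}\Bigr\}
  \le\frac{2^{\gamma/g}}{|\cK|^{1-1/g}}\sum_lQ_\cP(l)^{1/g}\tau(l)^{1-1/g}\sum_\kappa\prod_{B\in\cP}Q_B(\kappa|l)^{1/g}.
\]
By H\"older's inequality, applied first to $\kappa$ and then to $l$, the double sum is at most $1$.
\end{proof}

The next lemma is the only place where we use more about LOCC than the product form of the outcomes. Let $p_B(v)$ be the product of the transition probabilities $P(u')/P(u)$ over those edges $u\to u'$ on the path to $v$ whose speaker is in $B$. This is the causal factorisation familiar from directed information \cite{Massey}. For every partition $\cP$,
\begin{equation}
\label{eq:causal}
  \prod_{B\in\cP}p_B(v)=P(v).
\end{equation}

\begin{lemma}
\label{lem:Lieb}
Let $\cR$ be a family of disjoint blocks and $\cH$ a finite-dimensional Hilbert space. For $B\in\cR$, let $\cN_B$ be a linear map from operators on $A_B^n$ to operators on $\cH$, such that $\cN_B(M)\ge(\Tr\sigma_BM)\1$ for all $M\ge0$, and $\cN_B(\1)\le2^{c_B}\1$. Then the random leaf $f$ of any measurement tree satisfies
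\[
  \mathbb{E}\,\Tr\exp\Biggl(\sum_{B\in\cR}\log\frac{\cN_B(M_B(f))}{p_B(f)}\Biggr)
  \le|\cH|\exp\Biggl(\sum_{B\in\cR}c_B\Biggr).
\]
\end{lemma}
\begin{proof}
Lieb's theorem \cite[Thm.~6]{Lieb} states that, for Hermitian $H$, the function $g_H(X)=\Tr\exp(H+\log X)$ is concave on positive definite $X$. We use it to build a supermartingale, as Tropp does for matrix martingales \cite{Tropp}. The function $g_H$ is homogeneous of degree one, hence superadditive. It is also increasing, because $\log$ is operator monotone and $\Tr\exp$ is increasing.

Let $Y(v)$ be the trace in the statement, evaluated at the node $v$. The operators under the logarithms are positive definite since $q_B(v)\ge P(v)>0$. If the speaker at $v$ belongs to no block of $\cR$, then $Y(v')=Y(v)$ for all children $v'$. Suppose the speaker belongs to $B\in\cR$. The terms of the other blocks are the same at $v$ and at its children; call their sum $H$. Since $p_B(v')=p_B(v)P(v')/P(v)$,
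\[
  \sum_{v':P(v')>0}\frac{P(v')}{P(v)}\,Y(v')
  =\frac1{p_B(v)}\sum_{v':P(v')>0}g_H\bigl(\cN_B(M_B(v'))\bigr)
  \le\frac{g_H\bigl(\cN_B(M_B(v))\bigr)}{p_B(v)}=Y(v).
\]
Hence $\mathbb{E}\,Y(f)$ is at most the value at the root, where $\sum_B\log\cN_B(\1)\le\sum_Bc_B\1$.
\end{proof}

\subsection{Norms of wedge products}
Let $\Lambda^r\subseteq(\mathbb{C}^d)^{\ox r}$ be the antisymmetric subspace, with projector $\Pi_r$, and let $\Lambda^0=\mathbb{C}$. Vectors in $\Lambda^r$ are said to have degree $r$. For $\varphi\in\Lambda^k$ and $\xi\in\Lambda^r$, put
\[
  \varphi\wedge\xi=\binom{k+r}{k}^{1/2}\Pi_{k+r}(\varphi\ox\xi).
\]
This product is associative, and commutative up to sign. For an operator $X$ on $\Lambda^r$ and $0\le s\le r$, let $X^{(s)}$ be its partial trace over the last $r-s$ tensor factors, so that $X^{(0)}=\Tr X$. For a vector $\xi$ we abbreviate $\xi^{(s)}=(\proj\xi)^{(s)}$.

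\begin{lemma}
\label{lem:wedge}
\begin{enumerate}
\item[(a)] If $\xi_1,\ldots,\xi_T$ have degrees summing to $r$, then $\|\xi_1\wedge\cdots\wedge\xi_T\|^2\le T^r\prod_t\|\xi_t\|^2$.
\item[(b)] For $\varphi\in\Lambda^k$ and $\xi\in\Lambda^r$,
\[
  \|\varphi\wedge\xi\|^2=\sum_{s=0}^{\min\{k,r\}}(-1)^s\binom ks\binom rs\Tr\varphi^{(s)}\xi^{(s)}.
\]
\item[(c)] For a unit vector $\xi\in\Lambda^r$ and $0\le s\le r$, we have $\Tr\bigl(\xi^{(s)}\bigr)^2\le(r+1)\big/\binom rs$.
\end{enumerate}
\end{lemma}

Parts (a) and (b) are standard. Part (c) belongs to a line of work going back to Yang \cite{Yang} and to conjectures of Carlen, Lieb and Reuvers \cite{CLR}. Bounds of the order $r^{-s}$ were proved by Christiansen \cite{Christiansen} for $s=2$ and by Visconti \cite{Visconti} for each fixed $s$. We need $s$ proportional to $r$ and can afford a polynomial loss, which allows a short proof.

\begin{proof}
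(a) The wedge product equals $\Pi_r(\xi_1\ox\cdots\ox\xi_T)$ times the square root of a multinomial coefficient, and that coefficient is at most $T^r$.

(b) Let $F_s$ exchange the first $s$ of the first $k$ tensor factors with the first $s$ of the last $r$. The group $S_{k+r}$ is the disjoint union of the double cosets $(S_k\times S_r)F_s(S_k\times S_r)$, of sizes $k!\,r!\binom ks\binom rs$. Expanding $\Pi_{k+r}$ as the signed average of all permutations, we get for $\varphi,\varphi'\in\Lambda^k$ and $\xi,\xi'\in\Lambda^r$ that
\begin{equation}
\label{eq:cosets}
  \langle\varphi\wedge\xi|\varphi'\wedge\xi'\rangle
  =\sum_s(-1)^s\binom ks\binom rs\bra{\varphi\ox\xi}F_s\ket{\varphi'\ox\xi'}.
\end{equation}
Now use $\bra{\varphi\ox\xi}F_s\ket{\varphi\ox\xi}=\Tr\varphi^{(s)}\xi^{(s)}$.

(c) We may assume $r\ge1$. For a unit vector $u\in\mathbb{C}^2$, regard $\xi_u=\xi\ox u^{\ox r}$ as an antisymmetric vector of degree $r$ over $\mathbb{C}^d\ox\mathbb{C}^2$. If $u\perp v$, then $\|\xi_u\wedge\xi_v\|=1$, since only the term $s=0$ of \eqref{eq:cosets} survives. For $t\in[0,1]$ take
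\[
  u=\sqrt{1-t}\,\ket0+\sqrt t\,\ket1,\qquad v=-\sqrt t\,\ket0+\sqrt{1-t}\,\ket1 .
\]
In \eqref{eq:cosets} for $\langle\xi_{\ket0}\wedge\xi_{\ket1}|\xi_u\wedge\xi_v\rangle$, the factors $\mathbb{C}^2$ contribute $(1-t)^{r-s}(-t)^s$ to the $s$-th term. The signs cancel, and the Cauchy-Schwarz inequality gives
\[
  \sum_{s=0}^r\binom rs^2t^s(1-t)^{r-s}\Tr\bigl(\xi^{(s)}\bigr)^2\le1.
\]
All terms are nonnegative. Keep the $s$-th and set $t=s/r$. Then $s$ is a mode of the binomial distribution, so $\binom rst^s(1-t)^{r-s}\ge1/(r+1)$.
\end{proof}

For a real number $0<R\le d$, let $\cH_R=\bigoplus_{0\le r\le R}\Lambda^r$. To an operator $X$ on $\Lambda^k$ we associate the operator
\[
  \cI(X)=\bigoplus_{0\le r\le R}\ \sum_{s=0}^{\min\{k,r\}}\binom ds\,\Pi_r\bigl(X^{(s)}\ox\1\bigr)\Pi_r
\]
on $\cH_R$. Thus $\bra\xi\cI(X)\ket\xi=\sum_s\binom ds\Tr X^{(s)}\xi^{(s)}$ for $\xi\in\Lambda^r$. The $s$-th term says how much better $s$ particles of $\xi$ match $X$ than $s$ particles in the maximally mixed state do. The map $\cI$ is linear, and
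\begin{equation}
\label{eq:I}
  \cI(X)\ge(\Tr X)\1\quad\text{for }X\ge0,
  \qquad
  \cI\Bigl(\Pi_k\big/\tbinom dk\Bigr)\le(k+1)\1 .
\end{equation}
The first bound comes from the term $s=0$. The second holds because the $s$-particle marginal of $\Pi_k/\binom dk$ is $\Pi_s/\binom ds$. For a unit vector $\varphi$ we define
\[
  V(\varphi)=\log\cI(\proj\varphi)\ge0 .
\]

\begin{lemma}
\label{lem:inverse}
Let $G\ge2$ and $T$ be positive integers with $T$ dividing $G$, and let $a,k>0$ satisfy $R:=Gk/T\le2^{-a}d$. Let $\varphi_1,\ldots,\varphi_G$ be unit vectors, each of degree at most $k$. Suppose that there are numbers $Z,w_1,\ldots,w_G\ge0$ such that, on $\cH_R$,
\begin{equation}
\label{eq:hyp}
  \sum_{i\in J}V(\varphi_i)\le\Bigl(Z+\sum_{i\in J}w_i\Bigr)\1
  \qquad\text{for all nonempty }J\subseteq[G].
\end{equation}
Then, with $\theta=\frac{\log G}{2a+\log G}$ and $\mu=1+Z+\max_iw_i$,
\[
  \log\|\varphi_1\wedge\cdots\wedge\varphi_G\|^2
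  \le\theta\sum_{i=1}^Gw_i+Z(1+\log G)+Gk(2+\log T)+G\log\bigl(2\mu^2\sqrt{d+1}\bigr).
\]
\end{lemma}
\begin{proof}
\emph{One multiplication.} Let $\varphi$ be one of the $\varphi_i$, and let $\xi\in\Lambda^r$ be a unit vector with $r\le R$. We bound $b_s=\binom rs\Tr\varphi^{(s)}\xi^{(s)}$ in two ways. Since $\binom rs\le(r/d)^s\binom ds$,
\[
  b_s\le2^{-as}\bra\xi\cI(\proj\varphi)\ket\xi .
\]
By the Cauchy-Schwarz inequality, Lemma~\ref{lem:wedge}(c), and $\binom rs\le(Gk)^s/s!\le G^se^k$,
\[
  b_s\le\sqrt{(r+1)\tbinom rs}\le\sqrt{d+1}\;2^kG^{s/2}.
\]
Multiply the first bound to the power $\theta$ by the second to the power $1-\theta$. The dependence on $s$ cancels, because $\theta a=\frac12(1-\theta)\log G$. Lemma~\ref{lem:wedge}(b) now gives
\begin{equation}
\label{eq:step}
  \|\varphi\wedge\xi\|^2\le4^k\sqrt{d+1}\;\bra\xi\cI(\proj\varphi)\ket\xi^{\theta}.
\end{equation}

\emph{Splitting a vector.} Fix a nonempty $J\subseteq[G]$. For $i\in J$ let $\lambda_i=w_i+Z/|J|+1\le\mu$, and let $E_i$ be the spectral projector of $V(\varphi_i)$ for the eigenvalues at most $\lambda_i$. As $V(\varphi_i)\ge0$, we have $\lambda_i(\1-E_i)\le V(\varphi_i)$. Hence \eqref{eq:hyp} implies
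\[
  O:=\sum_{i\in J}\lambda_iE_i\ge\sum_{i\in J}\bigl(\lambda_i\1-V(\varphi_i)\bigr)\ge|J|\,\1 .
\]
All these operators preserve the degree. Any $\xi\in\Lambda^r$ with $r\le R$ can therefore be written as
\[
  \xi=\sum_{i\in J}\xi_i,\qquad \xi_i=\lambda_iE_iO^{-1}\xi\in\Lambda^r,\qquad\|\xi_i\|\le\frac\mu{|J|}\|\xi\|.
\]
The vector $\xi_i$ lies in the range of $E_i$, on which $\cI(\proj{\varphi_i})\le2^{\lambda_i}$. By \eqref{eq:step},
\begin{equation}
\label{eq:branch}
  \|\varphi_i\wedge\xi_i\|\le\frac c{|J|}\,2^{\theta\lambda_i/2}\|\xi\|,
  \qquad c=2^k(d+1)^{1/4}\mu .
\end{equation}

\emph{Iteration.} Because the factors commute up to sign, each component $\xi_i$ may be multiplied by its own $\varphi_i$ first:
\[
  \xi\wedge\bigwedge_{i\in J}\varphi_i=\sum_{i\in J}\pm(\varphi_i\wedge\xi_i)\wedge\bigwedge_{i'\in J\setminus\{i\}}\varphi_{i'} .
\]
Start from $\xi=1\in\Lambda^0$ and $J=[G]$, and repeat this expansion in each term, with the new current vector $\varphi_i\wedge\xi_i$ and the new set $J\setminus\{i\}$. After every $G/T$ steps, set the current vector aside and continue with $\xi=1$ and the remaining indices. In this way the current vector never has degree above $R$.

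After $G$ steps, $\varphi_1\wedge\cdots\wedge\varphi_G$ has become a sum of $G!$ terms $\pm\Xi_1\wedge\cdots\wedge\Xi_T$, where the $\Xi_t$ are the vectors set aside. In the formation of one term, each index is used once and $|J|$ runs through $G,G-1,\ldots,1$. The numbers $\lambda_i$ that occur thus add up to
\[
  \lambda=\sum_{i=1}^Gw_i+Z\sum_{j=1}^G\frac1j+G\le\sum_{i=1}^Gw_i+Z(1+\log G)+G,
\]
and \eqref{eq:branch} gives $\prod_t\|\Xi_t\|\le c^G2^{\theta\lambda/2}/G!$. By Lemma~\ref{lem:wedge}(a) and the triangle inequality,
\[
  \|\varphi_1\wedge\cdots\wedge\varphi_G\|^2\le T^{Gk}c^{2G}2^{\theta\lambda}.
\]
Take logarithms and use $\theta\le1$.
\end{proof}

\subsection{The converse for the antisymmetric state}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix $m$, put $d=mn$ and $\ell=\lfloor\log m\rfloor$, and consider the completed tree of a protocol for $\alpha_m^{\ox n}$. No estimate below depends on the size of this tree.

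Let $\cP_0=\{[m]\}$, and for $0\le a<\ell$ obtain $\cP_{a+1}$ by splitting each block of $\cP_a$ into two parts whose sizes differ by at most one. Then $\cP_a$ has $2^a$ nonempty blocks, each of size at most $\lceil m/2^a\rceil\le2m/2^a$. For a leaf $f$ define
\[
  x_a=\frac1d\log\frac{P(f)}{Q_{\cP_a}(f)},\qquad 0\le a\le\ell,
\]
so that $x_0=0$. We will show that $x_\ell=O(\sqrt\ell)$ with probability tending to one.

\emph{Step 1: Likelihood ratios as wedge products.}
Let $e_{t,y}$, with $t\in[n]$ and $y\in[m]$, be an orthonormal basis of $\mathbb{C}^d$. Map each player's space $A_j^n$ into $\Lambda^n$ by
\[
  W\ket{y_1\ldots y_n}=e_{1,y_1}\wedge\cdots\wedge e_{n,y_n}.
\]
For a block $B$ of $b$ players let $k_B=bn$, and define the linear map $W_B:A_B^n\to\Lambda^{k_B}$ by $W_B\bigl(\bigotimes_{j\in B}u_j\bigr)=\bigwedge_{j\in B}Wu_j$, with the players in increasing order.

Sorting the factors by the copy index $t$ changes only an overall sign. Factors with different $t$ are orthogonal, so inner products factorise over the copies. It follows that $W_B^\dagger W_B=(b!\,\Pi)^{\ox n}$, where $\Pi$ is the antisymmetric projector on $(\mathbb{C}^m)^{\ox b}$. The reduced state of $\alpha_m$ on $B$ is $\Pi/\binom mb$. Therefore
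\begin{equation}
\label{eq:sigma}
  \sigma_B=\frac{W_B^\dagger W_B}{N_B},\qquad
  N_B=\Bigl(b!\tbinom mb\Bigr)^n,\qquad
  (m/e)^{k_B}\le N_B\le m^{k_B}.
\end{equation}

At a leaf write $M_j(f)=\proj{u_j}$ and $z_B=W_B\bigl(\bigotimes_{j\in B}u_j\bigr)$. Then $q_B(f)=\|z_B\|^2/N_B>0$, and we put $\varphi_B=z_B/\|z_B\|$. If $a<a'$ and $I\in\cP_a$, then $z_I$ is, up to sign, the wedge product of the $z_B$ over the blocks $B\in\cP_{a'}$ contained in $I$. The degrees $k_B$ in any partition sum to $d$, so \eqref{eq:sigma} yields
\begin{equation}
\label{eq:levels}
  x_{a'}-x_a\le\log e+\frac1d\sum_{I\in\cP_a}\log\Bigl\|\bigwedge_{B\in\cP_{a'},\,B\subseteq I}\varphi_B\Bigr\|^2 .
\end{equation}
By Lemma~\ref{lem:wedge}(a) this implies the crude bound
\begin{equation}
\label{eq:crude}
  x_{a'}-x_a\le\log e+a'-a,\qquad 0\le a<a'\le\ell .
\end{equation}

\emph{Step 2: Constraints on typical leaves.}
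For each block $B$ of the partitions $\cP_1,\ldots,\cP_\ell$, put
\[
  w_B=3k_B+\log\frac{p_B(f)}{q_B(f)}.
\]
By \eqref{eq:causal},
\begin{equation}
\label{eq:budget}
  \sum_{B\in\cP_{a'}}w_B=d\,(3+x_{a'}),\qquad 1\le a'\le\ell.
\end{equation}
Lemma~\ref{lem:Lieb} with $\cR=\{B\}$, $\cH=\mathbb{C}$ and $\cN_B(M)=\Tr\sigma_BM$ shows that $\mathbb{E}\,q_B/p_B\le1$. By Markov's inequality, and since $k_B\ge n$, we have $w_B\ge0$ except with probability $2^{-n}$.

For $1\le a<a'\le\ell$ define
\[
  G=2^{a'-a},\qquad T=2^{\lceil2\log a'\rceil},\qquad k=\frac{2d}{2^{a'}},\qquad R=\frac{Gk}T=\frac{2d}{2^aT}.
\]
Call the pair $(a,a')$ \emph{long} if $G>T$. For a long pair, $T$ divides $G$ and $n\le k\le R\le2^{-a}d$. Also $k_B\le k$ for all $B\in\cP_{a'}$. For these blocks we use the maps
\[
  \cN_B(M)=\cI\bigl(W_BMW_B^\dagger/N_B\bigr)
\]
into the operators on $\cH_R$. By \eqref{eq:I} and \eqref{eq:sigma}, $\cN_B(M)\ge(\Tr\sigma_BM)\1$ for $M\ge0$. Moreover $W_BW_B^\dagger/N_B\le\binom mb^{-n}\Pi_{k_B}$ and $\binom d{k_B}\le(em/b)^{k_B}\le e^{k_B}\binom mb^n$. So \eqref{eq:I} gives
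\[
  \cN_B(\1)\le(k_B+1)e^{k_B}\1\le2^{3k_B}\1 .
\]
At a leaf, $\cN_B(M_B(f))=q_B(f)\,\cI(\proj{\varphi_B})$, that is,
\[
  \log\frac{\cN_B(M_B(f))}{p_B(f)}=V(\varphi_B)+(3k_B-w_B)\1 .
\]
Apply Lemma~\ref{lem:Lieb} with $c_B=3k_B$, and then Markov's inequality. Since the largest eigenvalue of a positive operator is at most its trace, each nonempty $\cR\subseteq\cP_{a'}$ satisfies
\begin{equation}
\label{eq:good}
  \sum_{B\in\cR}V(\varphi_B)\le\Bigl(n+\log|\cH_R|+\sum_{B\in\cR}w_B\Bigr)\1
\end{equation}
except with probability $2^{-n}$.

Call a leaf \emph{good} if all $w_B$ are nonnegative and \eqref{eq:good} holds for all long pairs and all $\cR$. The number of these conditions depends only on $m$. Hence the good leaves have probability at least $1-\eta_n$, where $\eta_n=O_m(2^{-n})$.

\emph{Step 3: A recursion.}
We claim that, for $n$ large enough in terms of $m$, every good leaf satisfies
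\begin{equation}
\label{eq:recursion}
  x_{a'}\le\frac{a+a'}{2a}\bigl(x_a+4\log a'+17\bigr),\qquad 1\le a<a'\le\ell .
\end{equation}
Let $\theta=(a'-a)/(a'+a)$, and suppose first that the pair is long. We have $|\cH_R|=\sum_{r\le R}\binom dr\le(ed/R)^R$ and $d/R\le2^{a'}$. Together with $n\le R$ this gives
\[
  n+\log|\cH_R|\le Z:=R(a'+3).
\]
So for every $I\in\cP_a$, Lemma~\ref{lem:inverse} applies to the $G$ vectors $\varphi_B$ with $B\in\cP_{a'}$, $B\subseteq I$, with this $Z$ and this $\theta$. Since $1+\log G\le a'$ and $a'\ge2$,
\[
  Z(1+\log G)\le3R(a')^2\le3RT=3Gk .
\]
By \eqref{eq:crude} and \eqref{eq:budget}, $0\le w_B\le d(\ell+5)$, so $\mu=O_m(n)$. Now insert the bound of Lemma~\ref{lem:inverse} into \eqref{eq:levels}, and use \eqref{eq:budget} and $2^aGk=2d$:
\begin{equation}
\label{eq:prerec}
  x_{a'}-x_a\le\log e+\theta(3+x_{a'})+2(5+\log T)+O_m\Bigl(\frac{\log n}n\Bigr).
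\end{equation}
If the pair is not long, then $a'-a\le\log T$, and \eqref{eq:prerec} follows directly from \eqref{eq:crude}, because $3+x_{a'}\ge0$ by \eqref{eq:budget}.

As $\log T\le1+2\log a'$ and $\theta\le1$, the right-hand side of \eqref{eq:prerec} is at most $\theta x_{a'}+4\log a'+17$ for large $n$. Since $1-\theta=2a/(a+a')$, this proves \eqref{eq:recursion}.

\emph{Step 4: Solving the recursion.}
Let $a_t=\min\{t^4,\ell\}$ for $t=1,2,\ldots$, stopping when $\ell$ is reached, and let $y_t=\max\{x_{a_t},0\}/\sqrt{a_t}$. By \eqref{eq:crude}, $y_1\le3$. While $a_t<\ell$ we have $a_t=t^4$ and
\[
  \frac{a_t+a_{t+1}}{2\sqrt{a_ta_{t+1}}}
  =\cosh\Bigl(\frac12\ln\frac{a_{t+1}}{a_t}\Bigr)\le\cosh\frac2t\le e^{2/t^2}.
\]
Thus \eqref{eq:recursion} gives
\[
  y_{t+1}\le e^{2/t^2}\Bigl(y_t+\frac{16\log(t+1)+17}{t^2}\Bigr).
\]
Consequently every good leaf has $x_\ell\le C_0\sqrt\ell$, where
\[
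  C_0=e^{\pi^2/3}\Bigl(3+\sum_{t=1}^\infty\frac{16\log(t+1)+17}{t^2}\Bigr)<\infty .
\]
Finally, apply Lemma~\ref{lem:TW} with $\cP=\cP_\ell$, $\gamma=C_0mn\sqrt\ell$ and $\eta=\eta_n$. Since $m\le2^{\ell+1}-1\le3(2^\ell-1)$,
\[
  \limsup_{n\to\infty}\frac1n\log|\cK|\le\frac{C_0m\sqrt\ell}{2^\ell-1}\le3C_0\sqrt{\log m}.
\]
This is the theorem with $C=3C_0$.
\end{proof}

\subsection{Insufficiency of worst-case likelihood ratios}
\label{sec:worst}
One might try to avoid Lemma~\ref{lem:Lieb} by bounding $P/Q_\cP$ for all product operators and taking $\eta=0$ in Lemma~\ref{lem:TW}. This fails because the largest overlap of $\alpha_m$ with a product vector is not multiplicative, as is known from the work of Zhu, Chen and Hayashi \cite{ZCH}.

Indeed, take $n=2$ and let each $M_j$ project onto $m^{-1/2}\sum_y\ket y\ket y$. The reduced states of $\alpha_m$ are real and have flat spectra, so $q_B=m^{-|B|}\big/\binom m{|B|}$. For every partition with $g\ge2$ blocks,
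\[
  \frac P{Q_\cP}=\prod_{B\in\cP}\binom m{|B|}\ge m^g .
\]
Tensor powers of this operator show that a worst-case $\gamma$ is at least $\frac12gn\log m$ for even $n$. The resulting bound on the rate would exceed $\frac12\log m$. The proof above shows that, for large $m$ and the partition $\cP_\ell$, outcomes with so large a ratio have vanishing total probability in every LOCC protocol.

\section{GHZ distillation from the state without signs}
\label{sec:GHZ}
We now show that the low rate of $\alpha_m$ cannot be read off from its entropies. Two known results are needed.

\begin{lemma}[State merging, Horodecki, Oppenheim and Winter \cite{HOW}]
\label{lem:merging}
Given many copies of a pure state $\psi^{ABE}$, the holder of $A$ can transfer it to the holder of $B$, preserving the global state up to vanishing error, by LOCC between these two and EPR pairs at any rate above $\max\{S(AB)-S(B),0\}$.
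\end{lemma}

\begin{lemma}[Salek and Winter \cite{SW22}]
\label{lem:speaker}
Let $\psi^{A_0A_1\ldots A_h}$ be pure, and let $X$ be the outcome of a finite rank-one POVM on $A_0$. Then GHZ states of all $h+1$ players can be distilled at rate $\min_{1\le j\le h}I(X:A_j)$.
\end{lemma}

Lemma~\ref{lem:speaker} is the omniscience bound for pure states in the case where only one player measures. It also follows by combining \cite[Thm.~2]{SW23} with \cite[Lemma~3]{Sun}.

\begin{theorem}
\label{thm:beta}
For even $m$, we have $D(\beta_m)\ge(\log m-2)/12$.
\end{theorem}
\begin{proof}
Write $m=2h$; we may assume $m>4$. The plan is to gather half of the systems with one player, who then creates GHZ states with the other half. The EPR pairs needed for the gathering come from further copies of $\beta_m$.

\emph{EPR pairs.} Let every player measure the projectors onto $\operatorname{span}\{\ket{2t-1},\ket{2t}\}$, $t\in[h]$, and announce the result. Each value $t$ is obtained by exactly two players. The state collapses to a product of the EPR pairs $(\ket{2t-1}\ket{2t}+\ket{2t}\ket{2t-1})/\sqrt2$ along a uniformly random perfect matching. Hence all pairs of players simultaneously obtain EPR pairs at rate $1/(m-1)$ per copy.

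\emph{Gathering.} Choose $J\subset[m]$ with $|J|=h$, and $i\in J$. The other members of $J$ merge their systems to $i$ one after another. By Lemma~\ref{lem:merging}, the $t$-th merging costs $\log\binom m{t+1}-\log\binom mt\ge0$ EPR pairs per copy, for $1\le t<h$. The total cost is $\log\binom mh-\log m<m$.

\emph{GHZ states with the other half.} For $U\subset[m]$ with $|U|=h$, let $\ket U$ be the normalised uniform superposition of all orderings of $U$. The state is now
\[
  \binom mh^{-1/2}\sum_{|U|=h}\ket U\ket{[m]\setminus U},
\]
with the first factor held by player $i$. For $z\in\{\pm1\}^m$ let $z^U=\prod_{y\in U}z_y$ and $\ket{\hat z}=\sum_Uz^U\ket U$. The operators $2^{-m}\proj{\hat z}$ form a rank-one POVM on the span of the $\ket U$. After outcome $z$, the $h$ players outside $J$ hold $\pm\binom mh^{-1/2}\ket{\hat z}$. The reduced state $\rho_z$ of any one of them has diagonal entries $1/m$, and for $y\ne y'$,
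\[
  \bra y\rho_z\ket{y'}=z_yz_{y'}\frac{\binom{m-2}{h-1}}{h\binom mh}=z_yz_{y'}\frac h{m(m-1)} .
\]
So $\sum_yz_y\ket y$ is an eigenvector with eigenvalue $(h+1)/m>1/2$, and $S(\rho_z)\le1+\frac12\log m$. The average of the $\rho_z$ is maximally mixed. By Lemma~\ref{lem:speaker}, player $i$ and the players outside $J$ obtain GHZ states at rate
\[
  \chi=\tfrac12\log m-1 .
\]

\emph{Fusion.} Repeat this on a second copy, with $[m]\setminus J$ in place of $J$ and some $i'\notin J$ in place of $i$. This gives GHZ states on $J\cup\{i'\}$ at rate $\chi$. Player $i'$ leaves these by measuring in the Hadamard basis. The two kinds of GHZ state then have only player $i$ in common, who fuses them into $\Gamma_m$ by a parity measurement, followed by local corrections.

Thus two copies and fewer than $2m$ EPR pairs yield $\chi$ GHZ states. Time-sharing over all relabellings of the players spreads the cost evenly, to less than $2m/\binom m2=4/(m-1)$ for each pair. Four more copies supply this. The overall rate is $\chi/6$.
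\end{proof}

Comparing the two theorems gives the following.

\begin{corollary}
\label{cor:gap}
\begin{enumerate}
\item[(a)] There is no constant $c>0$ such that $K(\psi)\ge c\,\Ecut(\psi)$ for all pure states of any number of players. The same holds for $D$.
\item[(b)] There is an absolute $c>0$ with the following property for all sufficiently large even $m$. Let $g_-$ and $g_+$ depend only on the spectra of the reduced states of $\psi$, and suppose that $g_-\le D\le g_+$ on all $m$-partite pure states. Then $g_+(\alpha_m)\ge c\sqrt{\log m}\;g_-(\alpha_m)$. The same holds for $K$.
\item[(c)] As $m\to\infty$ through even values, the optimal rate of LOCC conversion from $\alpha_m$ to $\beta_m$ with vanishing error is $O(1/\sqrt{\log m})$.
\end{enumerate}
\end{corollary}
\begin{proof}
Part (a) is immediate from Theorem~\ref{thm:main}. For (b), we have $g_-(\alpha_m)\le C\sqrt{\log m}$, while $g_+(\alpha_m)=g_+(\beta_m)\ge(\log m-2)/12$. For (c), a conversion at rate $r$ implies $D(\alpha_m)\ge rD(\beta_m)$.
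\end{proof}

\section{Discussion}
It was known that entropies do not determine the GHZ rate exactly: the triangle of EPR pairs has the entropies of two GHZ states, but rate $3/2$ \cite{Sun,SE,IRT}. Corollary~\ref{cor:gap} shows that they do not determine it even up to a constant factor once the number of players is allowed to grow. The loss is not a defect of omniscience, of combing, or of non-interactive communication, since Theorem~\ref{thm:main} applies to every LOCC protocol. The two states in \eqref{eq:states} even have the same statistics in the computational basis. What separates them is Lemma~\ref{lem:wedge}(c). Many bosons can occupy one mode, which makes the measurement in Theorem~\ref{thm:beta} informative about every remaining player, whereas the reduced states of fermions are always highly mixed.

We have not determined the order of $K(\alpha_m)$. Measuring in the computational basis gives a uniformly random permutation, for which omniscience is reached when each player broadcasts at rate $\log((m-1)!)/(m-1)$. By \cite{CN,VC} this yields
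\[
  D(\alpha_m)\ge\frac{m\log m-\log m!}{m-1}\longrightarrow\log e .
\]
The true rate lies between this constant and $C\sqrt{\log m}$, and omniscience may well be optimal up to a constant factor. Our constant $C$ is large and has not been optimised, so Theorem~\ref{thm:main} says nothing new for small $m$.

Two further questions remain open. The worst ratio $\Ecut/K$ over $m$-partite pure states is now known to lie between a constant times $\sqrt{\log m}$ and $m-1$, and one would like to know whether it is polynomial in $m$. Also, Lemma~\ref{lem:Lieb} uses the order in which the players speak, so our converse does not extend to separable operations. We do not know whether these always attain a constant fraction of the minimum cut.

\begin{thebibliography}{99}

\bibitem{BBPS}
C.~H. Bennett, H.~J. Bernstein, S.~Popescu, and B.~Schumacher, ``Concentrating partial entanglement by local operations,'' \emph{Phys. Rev. A}, vol.~53, pp.~2046--2052, 1996.

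\bibitem{CN}
I.~Csisz\'ar and P.~Narayan, ``Secrecy capacities for multiple terminals,'' \emph{IEEE Trans. Inf. Theory}, vol.~50, pp.~3047--3061, 2004.

\bibitem{VC}
P.~Vrana and M.~Christandl, ``Distillation of Greenberger-Horne-Zeilinger states by combinatorial methods,'' \emph{IEEE Trans. Inf. Theory}, vol.~65, pp.~5945--5958, 2019.

\bibitem{SW22}
F.~Salek and A.~Winter, ``Multi-user distillation of common randomness and entanglement from quantum states,'' \emph{IEEE Trans. Inf. Theory}, vol.~68, pp.~976--988, 2022.

\bibitem{SW23}
F.~Salek and A.~Winter, ``New protocols for conference key and multipartite entanglement distillation,'' arXiv preprint, August 2023; version of 25 February 2025.

\bibitem{SVW}
J.~A. Smolin, F.~Verstraete, and A.~Winter, ``Entanglement of assistance and multipartite state distillation,'' \emph{Phys. Rev. A}, vol.~72, p.~052317, 2005.

\bibitem{HOW}
M.~Horodecki, J.~Oppenheim, and A.~Winter, ``Quantum state merging and negative information,'' \emph{Commun. Math. Phys.}, vol.~269, pp.~107--136, 2007.

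\bibitem{YE}
D.~Yang and J.~Eisert, ``Entanglement combing,'' \emph{Phys. Rev. Lett.}, vol.~103, p.~220501, 2009.

\bibitem{SME}
A.~Streltsov, C.~Meignant, and J.~Eisert, ``Rates of multipartite entanglement transformations,'' \emph{Phys. Rev. Lett.}, vol.~125, p.~080502, 2020.

\bibitem{Sun}
H.~Sun, ``The capacity of conference key agreement over GHZ networks,'' arXiv:2611.32886, 2026.

\bibitem{NW}
C.~St.~J.~A. Nash-Williams, ``Edge-disjoint spanning trees of finite graphs,'' \emph{J. London Math. Soc.}, vol.~36, pp.~445--450, 1961.

\bibitem{Tutte}
W.~T. Tutte, ``On the problem of decomposing a graph into $n$ connected factors,'' \emph{J. London Math. Soc.}, vol.~36, pp.~221--230, 1961.

\bibitem{SE}
S.~Shekhar and D.~Elkouss, ``An entanglement monotone for GHZ distillation,'' arXiv:2611.37558, 2026.

\bibitem{IRT}
M.~Ishihara, W.~Roga, and M.~Takeoka, ``Fundamental limits of multipartite entanglement and common key distribution in quantum networks,'' arXiv:2611.38674, 2026.

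\bibitem{NKBT}
J.~Neumann, H.~Kampermann, D.~Bru{\ss}, and A.~Trushechkin, ``Bounds on quantum conference key agreement in pair-entangled networks,'' arXiv:2605.18399, 2026.

\bibitem{TW}
H.~Tyagi and S.~Watanabe, ``Converses for secret key agreement and secure computing,'' \emph{IEEE Trans. Inf. Theory}, vol.~61, pp.~4809--4827, 2015.

\bibitem{deFinetti}
``A quantum de Finetti theorem for full LOCC,'' arXiv:2612.22902, 2026.

\bibitem{Unent}
``On the power of unentanglement with LOCC measurements,'' arXiv:2612.27178, 2026.

\bibitem{Massey}
J.~L. Massey, ``Causality, feedback and directed information,'' in \emph{Proc. Int. Symp. Inf. Theory Appl. (ISITA)}, pp.~303--305, 1990.

\bibitem{Lieb}
E.~H. Lieb, ``Convex trace functions and the Wigner-Yanase-Dyson conjecture,'' \emph{Adv. Math.}, vol.~11, pp.~267--288, 1973.

\bibitem{Tropp}
J.~A. Tropp, ``Freedman's inequality for matrix martingales,'' \emph{Electron. Commun. Probab.}, vol.~16, pp.~262--270, 2011.

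\bibitem{Yang}
C.~N. Yang, ``Concept of off-diagonal long-range order and the quantum phases of liquid He and of superconductors,'' \emph{Rev. Mod. Phys.}, vol.~34, pp.~694--704, 1962.

\bibitem{CLR}
E.~A. Carlen, E.~H. Lieb, and R.~Reuvers, ``Entropy and entanglement bounds for reduced density matrices of fermionic states,'' \emph{Commun. Math. Phys.}, vol.~344, pp.~655--671, 2016.

\bibitem{Christiansen}
M.~R. Christiansen, ``Hilbert-Schmidt estimates for fermionic 2-body operators,'' arXiv:2305.00834, 2023.

\bibitem{Visconti}
F.~L.~A. Visconti, ``Hilbert-Schmidt norm estimates for fermionic reduced density matrices,'' arXiv:2504.03488, 2025.

\bibitem{ZCH}
H.~Zhu, L.~Chen, and M.~Hayashi, ``Additivity and non-additivity of multipartite entanglement measures,'' \emph{New J. Phys.}, vol.~12, p.~083002, 2010.

\end{thebibliography}

\end{document}
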